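# A sharp threshold for symmetric rendezvous of many players on the complete graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a rendezvous game in which $k$ players, each with a private numbering of $n$ locations, must all visit the same location in the same round. They observe nothing until this happens. If they may be given different roles, then $n^{k-1}$ rounds guarantee a rendezvous, and the optimum expected waiting time is $(n^{k-1}+1)/2$.

We determine how long it takes to meet with high probability when all players must use the same strategy. For fixed $k\ge2$ and $n\to\infty$, they can meet with probability $1-o(1)$ within $\alpha n^{k-1}$ rounds if and only if
$$\alpha\ \ge\ \frac{k^k}{(k-1)^{k-1}}.$$
The case $k=2$ is due to Dani, Hayes, Moore and Russell.

Symmetry therefore costs a factor that grows like $ek$. Its effect on the expected waiting time is bounded: for every fixed $k$ and large $n$, the symmetric optimum lies between $0.618\,n^{k-1}$ and $0.892\,n^{k-1}$.

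## 1 Introduction

In the rendezvous game on the complete graph, posed by Alpern in 1976 (see [1]), two players look for each other among $n$ locations of which they have no common description. If roles can be assigned, one player should wait while the other tours the locations. They then meet within $n$ rounds, and after $\frac{n+1}{2}$ rounds on average. In the *symmetric* game, both draw their moves independently from one distribution. Anderson and Weber [3] achieved an expected waiting time of about $0.829n$ by letting each player choose her role at random, block after block.

Bonamy, Pilipczuk and Sereni [5] proved that symmetry adds at least $2^{-36}n$ to the expected waiting time, for every $n\ge2$. They divide deterministic strategies, called *tactics*, into two kinds, and show that two tactics of one kind miss each other for $n$ rounds with probability at least $2^{-17}$. For large $n$, Dani, Hayes, Moore and Russell [7] had obtained the lower bound $0.638n$. Recently Cembrano, Fischer and Klimm [6] and Du [8] showed that the Anderson–Weber strategy is not asymptotically optimum. Du's computer-assisted bounds place the optimum between $0.8115n$ and $0.8285n$.

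Dani et al. also found how long the probability of no rendezvous stays bounded away from zero. It does so for $\alpha n$ rounds whenever $\alpha<4$, while after $4n$ rounds it can be as small as $O(1/\log n)$.

All these results concern two players. Games with more players have been studied on the line [2, 11], where players who meet can act on having met. We keep instead the feature of the two-player game on which [5] rests: no information arrives before the game ends. One may think of $k$ devices hopping between channels, with a handshake that produces a signal only when all $k$ take part. We are not aware of earlier bounds for this symmetric game with $k\ge3$.

**Our contribution.** For every fixed $k$, we show that the probability of no rendezvous can be made to vanish exactly from $\alpha_kn^{k-1}$ rounds on, where
$$\alpha_k:=\frac{k^k}{(k-1)^{k-1}}.$$
Thus $\alpha_2=4$, $\alpha_3=27/4$ and $\alpha_k\sim ek$. This is Theorem 1 in Section 2. Theorem 2 extends the separation of expected waiting times from [5] to every fixed $k$ and large $n$, with constants independent of $k$; it is new only for $k\ge3$. Theorem 3 gives the asymptotic limit of the method of [5] for two players. A suitable division into two kinds raises $2^{-17}$ to $\frac14-o(1)$, and no bounded number of kinds does better. After $2n+O(1)$ rounds, no such division gives a positive bound.

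The constant $\alpha_k$ arises as follows. A rendezvous is nearly certain only if some player spends about $n^{k-1}$ rounds waiting while all the others move. If everybody waits independently with probability $p$, a given player waits alone with probability $p(1-p)^{k-1}\le1/\alpha_k$.

This average does not yet give a lower bound, since it is enough for one player to exceed it. With two players, the amounts of time spent waiting alone can be equalized by sorting tactics by their total waiting time [7]. With three, they also depend on how the tactics overlap. We therefore use kinds that depend on the strategy: the kind of a tactic records whether it waits in a few selected rounds. The selection is the correlation rounding technique of [4, 13, 14].

For the upper bound, any $k-1$ players must run through all combinations of locations while the remaining player waits, with almost no repetition and without knowing each other's tactics. We index rounds by polynomials and let each player evaluate them at her own point, as in Shamir's secret sharing [15]. The leading coefficient is restricted to $k$ values, so each combination occurs in $k$ rounds. In these rounds the values of the remaining player form an arithmetic progression. We arrange that its step is about a $k$-th of the modulus, which forces it into the interval of values at which she waits. Steps of a prescribed fraction of the period play a similar role in the Ruzsa–Szemerédi graphs of Fischer et al. [9].

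## 2 The model and the problem

We adapt the terminology of [5]. Throughout, $k\ge2$ is fixed, $n\ge2$, and
$$N:=n^{k-1}.$$
Implied constants may depend on $k$, and $o(1)$ refers to $n\to\infty$. We write $[n]=\{1,\dots,n\}$ and $u^+=\max(u,0)$.

Each player numbers the locations by $[n]$, uniformly at random and independently of the others. Every location thus receives a tuple of $k$ numbers. The set $M\subseteq[n]^k$ of these $n$ tuples is the *binding*. We view tuples as edges of the complete $k$-partite hypergraph on $k$ disjoint copies of $[n]$. Then $M$ is a uniformly random perfect matching, and it contains any given tuple with probability $1/N$.

A *tactic* of length $T$ is a map $\tau\colon[T]\to[n]$. Tactics $\tau_1,\dots,\tau_k$ have a *rendezvous* in round $t$ if $(\tau_1(t),\dots,\tau_k(t))\in M$. We let $Q(\tau_1,\dots,\tau_k)$ be the probability that they have none. A *strategy* is a distribution on tactics, from which the $k$ players draw independently. Put
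$$Q_k(n,T):=\min_\sigma\ \mathbb E\,Q(\tau_1,\dots,\tau_k),$$
where $\sigma$ ranges over strategies of length $T$. Let $W_k(n)$ be the infimum, over strategies of infinite length, of the expected round of the first rendezvous.

If roles are allowed, one player can stay at her location $1$ while the others run through $[n]^{k-1}$ in an agreed order. The waiting time is then uniform on $[N]$. This is optimum, because each round yields a rendezvous with probability $1/N$.

**Theorem 1.** *Fix $k\ge2$.*

*(a) For every $0<\alpha<\alpha_k$ there is $\beta>0$ such that $Q_k(n,T)\ge\beta$ for all $n\ge2$ and $T\le\alpha N$.*

*(b) As $n\to\infty$,*
$$Q_k(n,\lfloor\alpha_kN\rfloor)=O\left(\Big(\frac{\log\log n}{\log n}\Big)^{1/(k-1)}\right).$$

**Theorem 2.** *For every $k\ge2$ and all $n$ large enough in terms of $k$,*
$$0.618\,N\le W_k(n)\le0.892\,N.$$

For the last statement let $k=2$. The *guarantee* of a partition of the tactics of length $T$ is the minimum of $Q(\tau_1,\tau_2)$ over all $\tau_1,\tau_2$ lying in the same part.

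**Theorem 3.** *Let $k=2$, and fix $r\ge2$ and $0<\alpha\le2$. For $T=\lfloor\alpha n\rfloor$, the largest guarantee of a partition into at most $r$ parts is $(1-\alpha/2)^2+o(1)$. For $T\ge2n+r-1$, every such partition has guarantee $0$.*

## 3 Proof of Theorem 1

### 3.1 Waiting alone

A *home* of a tactic is a location that it visits in more than $N/n^{1/4}$ rounds. A player *waits* in a round if she is at one of her homes. Given tactics $\tau_1,\dots,\tau_k$, define
$$b_i:=\frac{\#\{\text{rounds in which player } i\text{ waits and nobody else does}\}}{N},\qquad d:=\frac{\#\{\text{rounds in which nobody waits}\}}{N}.$$

The theorem rests on three lemmas. The first extends [7, Lemma 2] to $k$ players, and its proof follows the same plan.

**Lemma 4.** *Fix $\alpha>0$. Uniformly over all $T\le\alpha N$ and all tactics of length $T$,*
$$Q(\tau_1,\dots,\tau_k)\ge e^{-d}\prod_{i=1}^k(1-b_i)^+-o(1).$$

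**Lemma 5.** *For every $0<\alpha<\alpha_k$ there are $\rho,\eta>0$ with the following property. For every $n$ and every strategy of length at most $\alpha N$, with probability at least $\eta$ we have $b_i\le1-\rho$ for all $i\in[k]$.*

Call a family of tactics $\tau_1,\dots,\tau_m$ *sure* if any $k$ of them with distinct indices have a rendezvous under every binding.

**Lemma 6.** *If $m\ge k$ and $n\ge km(8m)^{m^{k-1}}$, then there is a sure family of $m$ tactics whose length $L$ satisfies $\alpha_kN\le L\le(\alpha_k+O(1/m))N$.*

We first deduce the theorem.

*Proof of Theorem 1 assuming Lemmas 4–6.* (a) Since $d\le\alpha$, Lemmas 4 and 5 give
$$Q_k(n,T)\ge\eta\,(e^{-\alpha}\rho^k-o(1)).$$
This settles all but finitely many pairs $(n,T)$, so it remains to see that $Q_k(n,T)$ is always positive. Some tactic has probability at least $n^{-T}$, and the first two players both draw it with probability at least $n^{-2T}$. Independently, with probability at least $1/3$, their numberings differ at every location. In that case they never meet.

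(b) Let $m=\lfloor(\log n/(2\log\log n))^{1/(k-1)}\rfloor$. For large $n$ we have $m\ge k$ and $8m\le\log n$, hence $(8m)^{m^{k-1}}\le\sqrt n$. So Lemma 6 applies. Each player picks a uniformly random member of the sure family and follows it for $T=\lfloor\alpha_kN\rfloor$ rounds. If there is no rendezvous, then either two indices coincide or a rendezvous would have occurred in one of the last $L-T$ rounds. Therefore
$$Q_k(n,T)\le\binom k2\frac1m+\frac{L-T}{N}=O(1/m).\qquad\square$$

The same constant governs deterministic rendezvous of players who have distinct names from a large set $[m]$.

**Corollary 7.** *Let $0<\varepsilon<1$, let $m$ be large in terms of $k$ and $\varepsilon$, and let $n$ be large in terms of $m$. The least length of a sure family of $m$ tactics lies between $(\alpha_k-\varepsilon)N$ and $(\alpha_k+\varepsilon)N$.*

*Proof.* The upper bound is Lemma 6. A sure family of length $T$ gives $Q_k(n,T)\le\binom k2/m$, so the lower bound follows from Theorem 1(a). $\square$

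### 3.2 Little waiting alone gives a high probability of no rendezvous

We begin with sets of tuples in which no vertex is used often.

**Assertion 1.** *Let $F\subseteq[n]^k$ satisfy $|F|=O(N)$, and suppose that every vertex lies in at most $\Delta=o(N)$ tuples of $F$. Then, uniformly in $F$,*
$$\mathbb P(F\cap M=\emptyset)=e^{-|F|/N}+o(1).$$

*Proof.* Let $X=|F\cap M|$ and fix $j\ge1$. Any $j$ pairwise disjoint tuples all lie in $M$ with probability
$$\big(n(n-1)\cdots(n-j+1)\big)^{-(k-1)}=(1+o(1))N^{-j}.$$
Two distinct tuples with a common vertex never both lie in $M$. Of the $|F|^j$ sequences of $j$ tuples from $F$, at most $j^2k\Delta|F|^{j-1}=o(N^j)$ are not pairwise disjoint. Hence
$$\mathbb E\binom Xj=\frac{(|F|/N)^j}{j!}+o(1).$$
By the Bonferroni inequalities, $\mathbb P(X=0)$ lies between consecutive partial sums of $\sum_j(-1)^j\,\mathbb E\binom Xj$. Let first $n$ and then the number of terms tend to infinity. The assertion follows because the exponential series converges uniformly on bounded sets. $\lrcorner$

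*Proof of Lemma 4.* Let $F=\{(\tau_1(t),\dots,\tau_k(t)):t\in[T]\}$. Regard the homes of the players as vertices of the hypergraph, and let $H\le k\alpha n^{1/4}$ be their number. We may assume $2H<n$. For a home $v$ of player $i$, let $b(v)N$ be the number of rounds in which she is at $v$ and nobody else waits. The sum of $b(v)$ over her homes is $b_i$.

We reveal the edges of $M$ at the homes one at a time. A step *succeeds* if the revealed edge contains no other home and does not belong to $F$.

Suppose that all steps before $v$ succeeded. Then $v$ is still uncovered, and its edge is uniform among the at most $N$ tuples through $v$ that avoid the covered vertices. At least $(n-2H)^{k-1}$ of these contain no other home, and at most $b(v)N$ of the latter belong to $F$. So the step succeeds with probability at least $(1-b(v)-2kH/n)^+$. Consequently all steps succeed with probability at least
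$$\prod_v(1-b(v))^+-\frac{2kH^2}{n}\ \ge\ \prod_{i=1}^k(1-b_i)^+-o(1).$$
Here we used $(1-u)^+(1-u')^+\ge(1-u-u')^+$ for $u,u'\ge0$.

Given any successful outcome, the rest of $M$ is a uniform perfect matching on parts of size $n-H$ that contain no homes. At most $dN$ tuples of $F$ lie within these parts, and each vertex is in at most $N/n^{1/4}$ of them. By Assertion 1, they are all avoided with probability at least $e^{-d}-o(1)$. $\square$

### 3.3 Finding a kind with small covariances

The *pattern* of a tactic is the vector $x\in\{0,1\}^T$ with $x_t=1$ exactly when the tactic waits in round $t$. We look for an event of constant probability on which most pairs of coordinates are nearly uncorrelated. The next lemma is a standard form of correlation rounding [4, 13, 14], and we include its proof. The symbols $\mathbb E_s$ and $\mathbb E_t$ denote averages over $[T]$.

**Lemma 8.** *Let $x$ be a random vector in $\{0,1\}^T$ and let $\gamma>0$. There is an event $K$, determined by $x$, such that*
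$$\mathbb P(K)\ge2^{-1-1/(16\gamma^2)}\qquad\text{and}\qquad\mathbb E_s\mathbb E_t\,|\mathrm{Cov}(x_s,x_t\mid K)|\le2\gamma.$$

*Proof.* For $S\subseteq[T]$, write $x_S=(x_s)_{s\in S}$ and put
$$\Phi(S):=\mathbb E_t\,\mathbb E\,\mathrm{Var}(x_t\mid x_S),\qquad\Gamma(S):=\mathbb E_s\mathbb E_t\,\mathbb E\,|\mathrm{Cov}(x_s,x_t\mid x_S)|.$$
If $Y,Z$ take values in $\{0,1\}$, then $\mathrm{Cov}(Y,Z)=\mathrm{Cov}(\mathbb E[Y\mid Z],Z)$ and $\mathrm{Var}\,Z\le\frac14$. The Cauchy–Schwarz inequality thus gives
$$\mathrm{Var}\,Y-\mathbb E\,\mathrm{Var}(Y\mid Z)=\mathrm{Var}\,\mathbb E[Y\mid Z]\ge4\,\mathrm{Cov}(Y,Z)^2.$$
Apply this to $x_t$ and $x_s$ conditionally on $x_S$, and average. By Jensen's inequality,
$$\mathbb E_s\,\Phi(S\cup\{s\})\le\Phi(S)-4\Gamma(S)^2.$$

Start with $S=\emptyset$. As long as $\Gamma(S)>\gamma$, we can add a round to $S$ and decrease $\Phi$ by more than $4\gamma^2$. Since $0\le\Phi\le\frac14$, we reach a set with $\Gamma(S)\le\gamma$ and $|S|\le1/(16\gamma^2)$.

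By Markov's inequality, the values of $x_S$ for which the average absolute covariance is at most $2\gamma$ have total probability at least $\frac12$. One of them has probability at least $2^{-1-|S|}$. Let $K$ be the event that $x_S$ takes this value. $\square$

### 3.4 Small covariances give little waiting alone

*Proof of Lemma 5.* Set
$$\rho:=\frac12\Big(1-\frac{\alpha}{\alpha_k}\Big),\qquad\gamma:=\frac{\rho^2}{4\alpha^2k^2}.$$
Apply Lemma 8 to the pattern of a tactic drawn from the strategy, and condition on all $k$ players drawing tactics in $K$. Their patterns $x^1,\dots,x^k$ remain independent and identically distributed. Let $p_t$ and $c_{st}$ denote the conditional means and covariances of the coordinates of one pattern.

Fix $i\in[k]$. We have $b_i=\frac1N\sum_tZ_t$, where $Z_t:=x^i_t\prod_{j\ne i}(1-x^j_t)$. The function $p(1-p)^{k-1}$ has maximum $1/\alpha_k$ on $[0,1]$, attained at $p=1/k$. Hence
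$$\mathbb E\,b_i=\frac1N\sum_tp_t(1-p_t)^{k-1}\le\frac{\alpha}{\alpha_k}=1-2\rho.$$
By independence of the players,
$$\mathbb E\,Z_sZ_t=(p_sp_t+c_{st})\big((1-p_s)(1-p_t)+c_{st}\big)^{k-1},$$
and $\mathbb EZ_s\,\mathbb EZ_t$ is the same expression with $c_{st}$ replaced by $0$. Both are products of $k$ numbers from $[0,1]$, so they differ by at most $k|c_{st}|$. It follows that
$$\mathrm{Var}\,b_i\le\frac{T^2}{N^2}\cdot2k\gamma\le2\alpha^2k\gamma=\frac{\rho^2}{2k}.$$

Chebyshev's inequality now gives $\mathbb P(b_i>1-\rho)\le\frac1{2k}$. So with conditional probability at least $\frac12$, all of $b_1,\dots,b_k$ are at most $1-\rho$. The lemma holds with $\eta=2^{-1-k-k/(16\gamma^2)}$. $\square$

### 3.5 Steps of the right length give a sure rendezvous

We turn to Lemma 6. Let $m\ge k$, let $q>\max(n,k)$ be a prime, and regard $[n]$ as a subset of $\mathbb F_q$. For $i\in[m]$, let $\mathcal J_i$ be the family of $(k-1)$-element subsets of $[m]\setminus\{i\}$. For $a\in\mathbb F_q^m$ and $J\in\mathcal J_i$, put
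$$C_{i,J}(a):=\prod_{j\in J}(a_i-a_j).$$

**Lemma 9.** *Suppose that $a,\theta\in\mathbb F_q^m$ are such that, for all $i\in[m]$ and $J\in\mathcal J_i$, the element $\theta_iC_{i,J}(a)$ is the residue of an integer in the interval $[\frac n{k-1},\,q-n]$. Then there is a sure family of $m$ tactics of length $kq^{k-1}$.*

*Proof.* None of the elements $\theta_iC_{i,J}(a)$ is zero. Hence the $a_i$ are distinct and the $\theta_i$ are nonzero.

Index the rounds, in any fixed order, by the polynomials $f\in\mathbb F_q[X]$ of degree at most $k-1$ whose coefficient of $X^{k-1}$ lies in $\{0,\dots,k-1\}$. There are $kq^{k-1}$ of them. Define
$$\tau_i(f):=\begin{cases}\theta_if(a_i)&\text{if }\theta_if(a_i)\in[n],\\ 1&\text{otherwise.}\end{cases}$$

Fix a binding, and suppose that one player has index $i$ while the indices of the others form a set $J\in\mathcal J_i$. Let $z$ be the location that the first player numbers $1$. For $j\in J$, let $y_j\in[n]$ be the number given to $z$ by the player with index $j$. By interpolation, some $f_0$ of degree at most $k-2$ satisfies $\theta_jf_0(a_j)=y_j$ for all $j\in J$. In each of the $k$ rounds
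$$f_s:=f_0+s\prod_{j\in J}(X-a_j),\qquad s=0,\dots,k-1,$$
all players with indices in $J$ are at $z$.

It suffices to show that $\theta_if_s(a_i)\notin[n]$ for some $s$, since the first player is then at $z$ as well. Suppose not. These values are the residues of $y,\,y+g,\,\dots,\,y+(k-1)g$, for integers $y\in[n]$ and $\frac n{k-1}\le g\le q-n$.

If one of these integers lies in $[n]$, then the next lies in $[q]$. Its residue is in $[n]$ by assumption, so it lies in $[n]$ itself. By induction $y+(k-1)g\le n$. This is impossible, as $y\ge1$ and $(k-1)g\ge n$. $\square$

The interval in Lemma 9 is nonempty once $q\ge\frac{k}{k-1}n$, and at that value $kq^{k-1}=\alpha_kN$. So we must place all the steps in a short interval simultaneously.

### 3.6 Finding steps of the right length

**Lemma 10.** *Let $\ell,w$ be positive integers with $\ell+2w<q$, and suppose that*
$$\Big(\frac{w+1}{q}\Big)^{\binom{m-1}{k-1}}>\frac{m(k-1)}{q}.\tag{1}$$
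*Then there are $a,\theta\in\mathbb F_q^m$ such that $\theta_iC_{i,J}(a)\in\{\ell,\dots,\ell+2w\}$ for all $i\in[m]$ and $J\in\mathcal J_i$.*

*Proof.* Let $I=\{0,\dots,w\}$ and define, for $y\in\mathbb F_q$,
$$\psi(y):=\frac{|\{(u,v)\in I^2:\ \ell+w+u-v=y\}|}{w+1}.$$
This function vanishes outside $\{\ell,\dots,\ell+2w\}$. Fix a nontrivial additive character $\chi$ of $\mathbb F_q$ and expand $\psi(y)=\sum_h\hat\psi(h)\chi(hy)$. Then
$$|\hat\psi(h)|=\frac{|\sum_{u\in I}\chi(hu)|^2}{q(w+1)},\qquad\hat\psi(0)=\frac{w+1}{q},\qquad\sum_h|\hat\psi(h)|=1,$$
the last equality being Parseval's identity.

Call a nonzero vector $h\in\mathbb F_q^{\mathcal J_i}$ a *relation* for $(a,i)$ if $\sum_Jh_JC_{i,J}(a)=0$. Let
$$R_i(a):=\sum_{h\text{ a relation for }(a,i)}\ \prod_{J\in\mathcal J_i}|\hat\psi(h_J)|.$$

Choose $a$ uniformly at random. For fixed $i$, the differences $a_i-a_j$ with $j\ne i$ are independent and uniform, and the $C_{i,J}$ are distinct monomials of degree $k-1$ in them. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $k-1$ vanishes at a uniformly random point with probability at most $(k-1)/q$. This bounds the probability that a given $h\ne0$ is a relation. Since the weights $\prod_J|\hat\psi(h_J)|$ sum to $1$ over all $h$, we get $\mathbb ER_i(a)\le(k-1)/q$. We may therefore fix $a$ with $\sum_iR_i(a)\le m(k-1)/q$.

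For each $i$, orthogonality of characters gives
$$\frac1q\sum_{\vartheta\in\mathbb F_q}\prod_{J\in\mathcal J_i}\psi\big(\vartheta\,C_{i,J}(a)\big)=\sum_{h:\ \sum_Jh_JC_{i,J}(a)=0}\ \prod_{J\in\mathcal J_i}\hat\psi(h_J)\ \ge\ \Big(\frac{w+1}q\Big)^{|\mathcal J_i|}-R_i(a).$$
By (1), the right side is positive. So some $\vartheta$ makes every factor on the left nonzero, and we take it as $\theta_i$. $\square$

### 3.7 Completing the proof

*Proof of Lemma 6.* Let $\ell=\lceil n/(k-1)\rceil$ and $w=\lceil n/m\rceil$, and let $q$ be the smallest prime with $q\ge n+\ell+2w$. By Bertrand's postulate, $q\le8n$. The assumption on $n$ then gives
$$\Big(\frac{w+1}q\Big)^{\binom{m-1}{k-1}}\ge(8m)^{-m^{k-1}}\ge\frac{km}{n}>\frac{m(k-1)}q,$$
so Lemma 10 applies. As $\ell\ge\frac n{k-1}$ and $\ell+2w\le q-n$, Lemma 9 yields a sure family of length $L=kq^{k-1}$.

By a theorem of Ingham [10], the smallest prime not below $x$ is $x+O(x^{2/3})$. Since $n\ge m^3$, we obtain
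$$\frac{k}{k-1}\,n\le q\le\frac k{k-1}\,n+O(n/m).$$
Hence $\alpha_kN\le L\le(\alpha_k+O(1/m))N$. $\square$

## 4 Proof of Theorem 2

In this section $P_0$, $P_1$ and $P_2$ denote the probabilities that none, exactly one, and at least two of $k$ independent events of equal probability $p$ occur.

### 4.1 Symmetry gives a high expected waiting time

**Lemma 11.** *Uniformly over $1\le T\le N$, with $\alpha=T/N$,*
$$Q_k(n,T)\ge\tfrac13(1-\alpha)+\tfrac23e^{-\alpha}-o(1).$$

*Proof.* For tactics of length $T$, let $b=\sum_ib_i$ and $c=\alpha-b-d$. Thus $cN$ is the number of rounds in which at least two players wait. Lemma 4 gives $Q(\tau_1,\dots,\tau_k)\ge(1-b)e^{-d}-o(1)$. Put $\xi=e^{-\alpha}-1+\alpha\ge0$. We claim that
$$(1-b)e^{-d}\ge1-\alpha+\frac{\xi}{\alpha}(d+2c).\tag{2}$$
For fixed $d$, both sides are affine in $b\in[0,\alpha-d]$, so we only check the endpoints.

- If $b=\alpha-d$, then $c=0$. The left side is $(1-\alpha+d)e^{-d}$, which is concave in $d\in[0,\alpha]$. The right side is affine in $d$, and the two agree at $d=0$ and $d=\alpha$.
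- If $b=0$, the left side is $e^{c-\alpha}\ge e^{-\alpha}(1+c)$, and the right side is $e^{-\alpha}+\xi c/\alpha$. The inequality follows from $\alpha e^{-\alpha}-\xi=(1-\alpha)(1-e^{-\alpha})\ge0$.

Now draw the tactics from a strategy. In any given round, the players wait independently with a common probability $p$, and
$$P_1^2=k^2p^2(1-p)^{2k-2}\le4\binom k2p^2(1-p)^{2k-2}\le4P_0P_2.$$
Hence $P_1\le\frac12P_0+2P_2$. Since $P_0+P_1+P_2=1$, this gives $P_0+2P_2\ge\frac23$. Summing over the rounds, $\mathbb E(d+2c)\ge\frac23\alpha$. So the expectation of the right side of (2) is at least $1-\alpha+\frac23\xi$, as required. $\square$

In particular, there is no rendezvous in the first $N$ rounds with probability at least $\frac2{3e}-o(1)$. Each later round lowers this probability by at most $1/N$. Summing the tail probabilities of the waiting time gives
$$\frac{W_k(n)}N\ge\int_0^1\Big(\frac{1-\alpha}3+\frac23e^{-\alpha}\Big)\,\mathrm d\alpha+\frac12\Big(\frac2{3e}\Big)^2-o(1)=\frac56-\frac2{3e}+\frac2{9e^2}-o(1).$$
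The constant equals $0.6181\ldots$, which proves the lower bound.

### 4.2 An Anderson–Weber strategy for many players

Let $q$ be the largest prime not exceeding $n$, so that $q=(1-o(1))n$, and identify $\mathbb F_q$ with $[q]$. The game is played in blocks of $q^{k-1}$ rounds, indexed by the polynomials $f\in\mathbb F_q[X]$ of degree at most $k-2$.

Before each block, every player renumbers the locations at random, which makes the blocks independent. With probability $p=1/(3k+1)$, she stays at her location $1$ throughout the block. Otherwise she *moves*: she picks a uniform $a\in\mathbb F_q$ and visits $f(a)$ in round $f$.

With probability $1-o(1)$, the moving players pick distinct points. Then no $k-1$ of them repeat a combination of locations within the block. Consider the probability of no rendezvous in its first $T$ rounds.

- If exactly one player stays, it equals $1-T/N$.
- If nobody stays, the $T$ tuples are distinct and each vertex lies in at most $q^{k-2}$ of them. By Assertion 1, it equals $e^{-T/N}+o(1)$.

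A block therefore uses at most $\big((1-e^{-1})P_0+\frac12P_1+P_2+o(1)\big)N$ rounds on average. It ends the game with probability at least $(1-e^{-1})P_0+P_1-o(1)$. The expected waiting time is at most the ratio of these quantities. Our choice of $p$ gives $P_1=P_0/3$ and $1/P_0=(1+\frac1{3k})^k\le e^{1/3}$, so
$$\frac{W_k(n)}N\le\frac{e^{1/3}-e^{-1}-\frac16}{\frac43-e^{-1}}+o(1)=0.8918\ldots+o(1).$$
This completes the proof of Theorem 2. $\square$

## 5 Proof of Theorem 3

Here $k=2$ and $N=n$. For the lower bound, let $T=\lfloor\alpha n\rfloor$ and divide the tactics according to whether they wait in more than $T/2$ rounds. Two tactics from the same part either both wait in at most $T/2$ rounds, or both fail to wait in at most $T/2$ rounds. In either case $b_1,b_2\le\alpha/2$. Moreover $d\le\alpha-b_1-b_2$, and $(1-b)e^b$ is decreasing on $[0,1]$. Lemma 4 thus gives
$$Q(\tau_1,\tau_2)\ge e^{-\alpha}\prod_{i=1}^2(1-b_i)e^{b_i}-o(1)\ge(1-\alpha/2)^2-o(1).$$

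For the upper bounds we use a theorem of Lovász [12]: if $T\ge2s\ge2$ and the $s$-element subsets of $[T]$ are coloured with at most $T-2s+1$ colours, then two disjoint subsets have the same colour.

Let $s=\min\big(n,\lfloor(T-r+1)/2\rfloor\big)$; we may assume $s\ge1$. For each $s$-element set $Y\subseteq[T]$, let $\tau_Y$ visit the locations $1,\dots,s$ in the rounds of $Y$, and location $1$ in all other rounds. Any partition of the tactics into at most $r\le T-2s+1$ parts has a part containing $\tau_Y$ and $\tau_{Y'}$ for some disjoint $Y,Y'$.

With these two tactics, each player tours her first $s$ locations while the other is at her own location $1$. They miss each other only if each player's location $1$ receives a number above $s$ from the other. Hence
$$Q(\tau_Y,\tau_{Y'})\le\frac{(n-s)^2}{n(n-1)}.$$
This is $(1-\alpha/2)^2+o(1)$ when $T=\lfloor\alpha n\rfloor$, and it is $0$ when $T\ge2n+r-1$. $\square$
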